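\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Optimal designs for discriminating between dose-response models:\\
a proof by a separating line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the choice of dose levels for discriminating between the mean
responses $a\e^{-bt}$ and $a\e^{-bt^d}$. Dette, Pepelyshev, Shpilev and Wong
used the general theory of Chebyshev systems to show that the locally optimal
design is unique, is supported at three Chebyshev points and has explicit
weights. We give a self-contained proof of about a page. On the log-dose
scale, the Chebyshev polynomial becomes a straight line between a convex and a
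concave curve, and this line is the rising chord of least slope from one curve
to the other. Optimality, uniqueness and the weights then follow from one
application of the Cauchy--Schwarz inequality. The same scale also gives the
corresponding theorem for the model with four parameters.
\end{abstract}

\section{Introduction}

This paper concerns the design of a toxicology study in which a continuous
response decays with the dose, and the data must decide between a purely
exponential decay and a larger model with a shape parameter. A design that
estimates the extra parameter with least asymptotic variance is a natural
choice. The questions are how many dose levels such a design uses, where they
lie, how the observations are shared among them and whether the answer is
unique.

Designs for a single parameter have a long history. Elfving \cite{Elfving}
characterized them geometrically. Kiefer and Wolfowitz \cite{KW59} and Hoel and
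Levine \cite{HL} found that Chebyshev points are optimal in polynomial
regression for the leading coefficient and for extrapolation, respectively.
Kiefer and Wolfowitz \cite{KW65} and Studden \cite{Studden} treated Chebyshev
systems, and Dette \textit{et al.} \cite{DMP} applied this theory to non-linear
models. For models of Weibull type, Dette and Pepelyshev \cite{DP} constructed
maximin designs and Dette \textit{et al.} \cite{DPW} studied the estimation of
effective doses. The complete class approach \cite{DM,YS,HYS} covers many
criteria at once and also rests on Chebyshev systems.

Our starting point is the main theorem of Dette, Pepelyshev, Shpilev and Wong
\cite[Theorem~2.1]{DPSW}, which answers the questions above. Their proof, the
only one we know, checks the Chebyshev property for two systems of functions
and then relies on three general results: the existence and uniqueness of the
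Chebyshev polynomial \cite[Theorem II.10.2]{KS}, a theorem placing optimal
designs at Chebyshev points \cite[Theorem X.7.7]{KS} and a theorem on optimal
weights \cite{PT}. Our purpose is to prove the whole statement without these
results. We use no alternation theorem, no equivalence theorem and no duality.
Instead, we construct the Chebyshev polynomial by drawing one line in the
plane. The construction also shows that the dose zero is always used, and it
identifies the other two doses as the minimizer of an explicit function.

Section~\ref{sec2} describes the models and states the results, including the
four-parameter analogue \cite[Theorem~2.3]{DPSW}. Section~\ref{sec3} has
concluding remarks, and the proofs are in the Appendix.

\section{Dose-response models and their optimal designs}\label{sec2}

The observations are independent and normal with a common variance. Their mean
at the dose $t\in[0,T]$ has one of the forms
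\begin{align}
\eta(t,\theta)&=a\e^{-bt^d}; & m&=3, & \theta&=(a,b,d)^\top,\label{m3}\\
\eta(t,\theta)&=a\bigl(c-(c-1)\e^{-bt^d}\bigr); & m&=4, &
\theta&=(a,b,d,c)^\top,\label{m4}
\end{align}
where $a,b,d,T>0$ and $0\le c<1$. (For $c=1$ the mean is constant and every
information matrix is singular.) We fix $\theta$ and write
$f(t)=\partial\eta(t,\theta)/\partial\theta$.

A design $\xi$ is a probability measure on $[0,T]$ with finite support, and its
information matrix is $M(\xi)=\int f f^\top\,\mathrm{d}\xi$. Let $e_k$ be the
$k$th unit vector. As in \cite{DPSW}, a design is \textit{locally
$e_k$-optimal} if it minimizes
\[
\Phi_k(\xi)=e_k^\top M^{-1}(\xi)e_k
\]
among all designs with a non-singular information matrix.

For points $t_1<\dots<t_m$ in $[0,T]$, put
\[
F=\bigl(f(t_1),\dots,f(t_m)\bigr),\qquad
J=\operatorname{diag}\bigl(1,-1,\dots,(-1)^{m-1}\bigr),\qquad
1_m=(1,\dots,1)^\top .
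\]
The components of $f$ form a \textit{Chebyshev system} if $\det F$ is non-zero
and has the same sign for all such points. We call $P=p^\top f$ a
\textit{Chebyshev polynomial}, with \textit{Chebyshev points}
$t_1^*<\dots<t_m^*$ in $[0,T]$, if
\[
|P|\le1\ \text{ on }[0,T]\qquad\text{and}\qquad
P(t_i^*)=(-1)^{i-1},\quad i=1,\dots,m.
\]
(The polynomial in \cite{DPSW} is $-P$.) Neither its existence nor its
uniqueness is taken for granted.

Our first result says what has to be checked. It is classical in substance,
being the easy direction of Elfving's criterion together with the case of
equality; compare \cite{Elfving,KW65,Studden} and \cite[Theorem~2.1]{DMS}. The
Appendix includes its short proof.

\begin{lemma}\label{lem}
Suppose that
\begin{itemize}
\item[\textup{(a)}] for all $t_1<\dots<t_m$, the matrix $F$ is non-singular and
the entries of $JF^{-1}e_k$ are all positive or all negative;
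\item[\textup{(b)}] there is a Chebyshev polynomial $P=p^\top f$ with $|P|<1$
everywhere on $[0,T]$ except at its Chebyshev points $t_1^*,\dots,t_m^*$.
\end{itemize}
Then the Chebyshev polynomial and points are unique, and there is exactly one
locally $e_k$-optimal design $\xi^*$. Its support is $\{t_1^*,\dots,t_m^*\}$,
its weights are
\begin{equation}\label{weights}
\omega^*=\frac{JF^{-1}e_k}{1_m^\top JF^{-1}e_k},\qquad
F=\bigl(f(t_1^*),\dots,f(t_m^*)\bigr),
\end{equation}
and $\Phi_k(\xi^*)=p_k^2$.
\end{lemma}

\subsection{Optimal discriminating designs for the model (\ref{m3})}

Throughout, we abbreviate $x=x(t)=bt^d$ and read $x\ln t$ as $0$ at $t=0$. In
model \eqref{m3},
\begin{equation}\label{f3}
f(t)=\e^{-x}\Bigl(1,\ -\frac ab\,x,\ -a\,x\ln t\Bigr)^\top,
\end{equation}
and the $e_3$-optimal design is the one for testing $d=1$. For $t>0$ and
$0<u<v\le T$, define
\[
A(t)=\frac{\e^x-1}{x},\qquad B(t)=\frac{\e^x+1}{x},\qquad
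S(u,v)=\frac{A(v)+B(u)}{\ln v-\ln u}.
\]
When $A$ and $-B$ are plotted against $\ln t$, the number $S(u,v)$ is the slope
of the chord that rises from the lower curve at $u$ to the upper curve at $v$.
Part (i) of the next result is \cite[Theorem~2.1]{DPSW}, and part (ii) is a
by-product of our proof.

\begin{theorem}\label{thm3}
\textup{(i)} The components of \eqref{f3} are a Chebyshev system on $[0,T]$,
with a unique Chebyshev polynomial and unique Chebyshev points
$t_1^*<t_2^*<t_3^*$. Model \eqref{m3} has exactly one locally $e_3$-optimal
design $\xi^*$. Its support consists of these three points, and its weights are
given by \eqref{weights} with $k=m=3$.

\textup{(ii)} We have $t_1^*=0$, and $(t_2^*,t_3^*)$ is the unique minimizer of
$S$. With $x_i=x(t_i^*)$,
\begin{equation}\label{explicit}
\omega^*\propto\bigl(x_3-x_2,\ x_3\e^{x_2},\ x_2\e^{x_3}\bigr)^\top,
\qquad \Phi_3(\xi^*)=(\min S)^2/a^2 .
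\end{equation}
\end{theorem}

As an illustration, take $d=T=1$. Table~1 of \cite{DPSW} lists the doses
$(0,0.251,1)$ for $b=1$ and $(0,0.112,0.751)$ for $b=3$. At these doses,
\eqref{explicit} gives the weights $(0.276,0.473,0.251)$ and
$(0.232,0.381,0.387)$, in agreement with that table. The largest dose $T$ is
used in the first case and not in the second. Our proof does not need to
distinguish the two cases.

\subsection{Optimal discriminating designs for the model (\ref{m4})}

In model \eqref{m4}, the parameters relevant for discrimination are $d$ and
$c$, and
\begin{equation}\label{f4}
f(t)=\Bigl(c+(1-c)\e^{-x},\ \frac ab(c-1)x\e^{-x},\
a(c-1)x\ln(t)\e^{-x},\ a(1-\e^{-x})\Bigr)^\top .
\end{equation}
Here a tangent to the curve $A$ takes the place of the chord. We obtain
\cite[Theorem~2.3]{DPSW}, which is stated there with the proof omitted.

\begin{theorem}\label{thm4}
The components of \eqref{f4} are a Chebyshev system on $[0,T]$, with unique
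Chebyshev points $0=t_1^*<t_2^*<t_3^*<t_4^*=T$. For each $k\in\{3,4\}$, model
\eqref{m4} has exactly one locally $e_k$-optimal design. Its support consists
of these four points, and its weights are given by \eqref{weights} with $m=4$.
\end{theorem}

\section{Conclusions}\label{sec3}

The simplification comes from the log-dose scale. Once $P(0)=1$ is imposed in
model \eqref{m3}, the constraint $|P|\le1$ says that a straight line passes
between $-B$ and $A$. The chord of least slope does so, and strict convexity
allows only one contact with each curve. This also settles the uniqueness of
the Chebyshev points, for which the general criterion recalled in \cite{DPSW}
is not available because the span of \eqref{f3} does not contain the constants.

We have not seen this reduction elsewhere, but it has familiar relatives.
Choosing points extremally, and exchanging one of them if a constraint fails,
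is the idea of de la Vall\'ee Poussin and Remez in uniform approximation; see
\cite{Cheney}. Supporting lines are the usual tool in two-parameter problems,
where the Elfving set is itself planar; see G\"ossler \textit{et al.}
\cite{GHG} for a recent example.

Finally, we note that the signs in condition (a) do need checking. Theorem~2.2
of \cite{DPSW} concerns a different model, $a(c-(c-1)\e^{-bt})$ with
$\theta=(a,b,c)^\top$. It applies \eqref{weights}, with $k=3$, at the doses
where $bt$ equals $0$, $y=1-L/(\e^L-1)$ and $L=bT$. The first two equations of
$F\lambda=e_3$ give
\[
JF^{-1}e_3\propto\bigl(H(y)-H(L),\ \e^y/y,\ \e^L/L\bigr)^\top,
\qquad H(z)=(c\e^z+1-c)/z .
\]
All three entries are positive for $c=0$. For $c=1/2$ and $L=3$, however,
$H(y)\approx1.97$ and $H(L)\approx3.51$, so the formula produces a negative
weight. That statement therefore needs a further restriction when $c>0$.
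Theorems \ref{thm3} and \ref{thm4} need none.

\appendix
\section*{Appendix: Proofs of Lemma \ref{lem} and Theorems \ref{thm3}
and \ref{thm4}}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Lemma \ref{lem}}

For every design $\xi$ with $M=M(\xi)$ non-singular, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{cs}
p_k^2\le(e_k^\top M^{-1}e_k)(p^\top Mp)
=\Phi_k(\xi)\int P^2\,\mathrm{d}\xi\le\Phi_k(\xi).
\end{equation}
The first inequality is an equality exactly when $Mp$ is a multiple of $e_k$.
By (b), the second is an equality exactly when $\xi$ is concentrated on the
points $t_i^*$. If $\omega$ is the vector of its weights there, then
\[
Mp=\sum_i\omega_iP(t_i^*)f(t_i^*)=FJ\omega ,
\]
which is a multiple of $e_k$ exactly when $\omega=\omega^*$. By (a), the
entries of $\omega^*$ are positive, so they define a design $\xi^*$ with a
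non-singular information matrix. Thus $\xi^*$, and no other design, attains the
lower bound $p_k^2$.

Now let $q^\top f$ be any Chebyshev polynomial, with Chebyshev points $s_i$.
Then \eqref{cs} holds for $q$ as well. By (a), formula \eqref{weights} at the
points $s_i$ defines a design with support $\{s_1,\dots,s_m\}$, and as above
this design attains the bound $q_k^2$. It is therefore optimal and equals
$\xi^*$. Hence $s_i=t_i^*$ for all $i$, and $F^\top q=F^\top p$ gives $q=p$.
\qed

\subsection{Proof of Theorem \ref{thm3}}

\textit{Condition} (a). For $0\le t_1<t_2<t_3\le T$, put $x_i=x(t_i)$ and
\begin{align*}
\Delta&=(x_3-x_2)\,x_1\ln t_1-(x_3-x_1)\,x_2\ln t_2+(x_2-x_1)\,x_3\ln t_3,\\
w&=\bigl((x_3-x_2)\e^{x_1},\ (x_3-x_1)\e^{x_2},\ (x_2-x_1)\e^{x_3}\bigr)^\top .
\end{align*}
Since $x\ln t=(x/d)\ln(x/b)$ is strictly convex in $x\ge0$, we have $\Delta>0$.
From \eqref{f3},
\begin{equation}\label{det}
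\det F=\frac{a^2}{b}\,\e^{-x_1-x_2-x_3}\Delta,\qquad FJw=-a\Delta\,e_3 .
\end{equation}
As the entries of $w$ are positive, this proves the Chebyshev property and (a).

\medskip
\noindent\textit{Condition} (b). We call a function
$\ell(t)=\beta+\gamma\ln t$ a \textit{line} of slope $\gamma$. For any line,
\[
P=\e^{-x}(1+x\ell)=p^\top f,\qquad p=(1,\,-b\beta/a,\,-\gamma/a)^\top,
\]
satisfies $P(0)=1$ and, for $t>0$,
\begin{equation}\label{key}
1-P=x\e^{-x}(A-\ell),\qquad 1+P=x\e^{-x}(B+\ell).
\end{equation}
The functions $A$ and $B$ are positive and strictly convex in $\ln t$, because
\begin{equation}\label{series}
A=\sum_{j\ge0}\frac{x^j}{(j+1)!},\qquad B=A+\frac2x,\qquad
x^j=b^j\e^{jd\ln t}.
\end{equation}

The slope $S$ attains its minimum. Indeed, $0<1/S(u,v)\le bu^d\ln(v/u)$, so
$1/S$ extends continuously to the compact triangle $0\le u\le v\le T$, with the
value zero on the sides $u=0$ and $u=v$. Let $(u,v)$ be any minimizer of $S$,
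and let $\ell$ be the line with
\[
\ell(u)=-B(u),\qquad \ell(v)=A(v).
\]
Its slope is $\gamma=S(u,v)>0$. If $\ell(t)>A(t)$ for some $t\in(0,T]$, then
$\ell(t)>0>\ell(u)$, so that $t>u$ and
\[
S(u,t)<\frac{\ell(t)-\ell(u)}{\ln t-\ln u}=\gamma ,
\]
which is impossible. Likewise, $\ell(t)<-B(t)$ would give $t<v$ and
$S(t,v)<\gamma$. Hence $A-\ell$ and $B+\ell$ are non-negative on $(0,T]$. Being
strictly convex in $\ln t$, they vanish only at $v$ and at $u$, respectively.
By \eqref{key}, condition (b) holds with the points $0<u<v$.

Lemma~\ref{lem} now gives (i), with $(t_1^*,t_2^*,t_3^*)=(0,u,v)$. Part (ii)
follows because the minimizer was arbitrary, $\omega^*\propto w$ by
\eqref{det}, and $p_3=-\gamma/a$. \qed

\subsection{Proof of Theorem \ref{thm4}}

Recall that $n$ continuous functions form a Chebyshev system if every
non-trivial linear combination has fewer than $n$ zeros: the determinant then
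never vanishes on the connected set of increasing $n$-tuples.

The components of \eqref{f4} are a basis of the space $V$ spanned by $1$,
$\e^{-x}$, $x\e^{-x}$ and $x\ln(x)\e^{-x}$. The derivative with respect to $x$
of a non-constant element of $V$ has the form
\[
\e^{-x}\{\alpha_0+\alpha_1x+\alpha_2(1-x)\ln x\},\qquad
(\alpha_0,\alpha_1,\alpha_2)\ne0 .
\]
Since $(1-x)\ln x$ is strictly concave, such an element has at most two
critical points in $(0,T)$. By Rolle's theorem it has at most three zeros in
$[0,T]$, which proves the Chebyshev property.

\medskip
\noindent\textit{Condition} (a). By Cramer's rule, the $i$th entry of
$JF^{-1}e_k$ is $(-1)^{k-1}\det F_{ki}/\det F$, where $F_{ki}$ is $F$ without
row $k$ and column $i$. It therefore suffices to show that a non-trivial
combination of the three components other than the $k$th has at most two zeros.
For $k=3$, it has the form $\e^{-x}(\alpha_0+\alpha_1x+\alpha_2\e^x)$, and the
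claim follows from the strict convexity of $\e^x$. For $k=4$, it has the form
\[
x\e^{-x}\{\alpha(1/x+cA)+\ell\},\qquad t>0,
\]
with a line $\ell$, and it takes the value $\alpha$ at $t=0$. If $\alpha\ne0$,
there are at most two zeros because $1/x+cA$ is strictly convex in $\ln t$. If
$\alpha=0$, the zeros are $t=0$ and at most one zero of $\ell$.

\medskip
\noindent\textit{Condition} (b). For $0<v\le T$, let $\ell_v$ be the line
tangent to $A$ at $v$, and put $\ell_0=1$. By \eqref{series}, the slope of
$\ell_v$ is $O(v^d)$ and its intercept tends to $1$ as $v\to0$. Hence the
element
\[
G_v=1-\e^{-x}(1+x\ell_v)
\]
of $V$ is jointly continuous in $(v,t)\in[0,T]^2$. For $t>0$ it equals
$x\e^{-x}(A-\ell_v)$, so it is positive except for zeros at $t=0$ and $t=v$.
The continuous function
\[
v\longmapsto\max_{[0,v]}G_v-\max_{[v,T]}G_v
\]
is thus negative at $v=0$ and positive at $v=T$. For some $v\in(0,T)$, the two
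maxima have a common value $\mu>0$, attained at points $u\in(0,v)$ and
$z\in(v,T]$. Then $P=1-2G_v/\mu$ is a Chebyshev polynomial with the points
$0<u<v<z$. Every point of $(0,T)$ with $|P|=1$ is a critical point of $P$, so
$u$ and $v$ are the only ones. Therefore $z=T$ and (b) holds, and
Lemma~\ref{lem} completes the proof. \qed

\end{document}
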